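# Posterior sampling with a reduced model whose error exceeds the noise: logarithmically many fine solves by state-dependent correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reduced models in Bayesian inverse problems usually require the model error to be small compared with the measurement noise. We show that it need only be controlled compared with the signal. By iterating a state-dependent correction, we obtain a Markov chain for the exact posterior that uses no derivatives of the forward map. One posterior sample of fixed accuracy costs $e^{O(\kappa)}\log(1/\sigma)$ fine solves, where $\sigma$ is the noise level and $\kappa$ is a squared relative Sobolev norm of the error. The bound holds on average over the data, is independent of the number of parameters, and needs no convexity, mixing assumption or warm start. No algorithm improves on it, except in the constant in the exponent and by a factor $\log\log(1/\sigma)$. When the error is too large for the iteration to contract, a branching version retains polylogarithmic cost if the forward map is nondegenerate. For subsurface flow, we deduce that one fixed coarse grid serves at every noise level.

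## 1 Introduction

Inverse problems in subsurface flow typically have many more unknowns than data. Their forward map is an expensive simulator that supplies no derivatives. A coarse version of the simulator is much cheaper, but its error can be far larger than the measurement noise.

Cui, Fox and O'Sullivan [1] met this situation in a geothermal model with 10,049 unknowns. The noise level was 7.5 °C, and the mean error of the coarse model reached 55 °C. They combined delayed acceptance [2] with an approximation error model [3] estimated over the posterior, and with the zeroth-order correction
$$F^*_x(x')=F^*(x')+F(x)-F^*(x)$$
of the reduced model $F^*$ at the current state $x$. They proved ergodicity and estimated a speed-up of 7.7. Their work raises a quantitative question. How many fine solves does a posterior sample require when the reduced model is fixed and its error is arbitrarily large compared with the noise?

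Existing theory does not answer this. Stability bounds for approximate posteriors measure the error in units of the noise [5, 6, 7]. Iterated or optimized error models [8, 9] improve the approximation but do not recover the exact posterior. The multilevel method of [4] and the mixing analysis of [10] address other aspects of surrogate-based sampling. For small noise, the posterior concentrates near a curved level set of $F$, on which isotropic random walks take of order $\sigma^{-2}$ steps [11]. Optimization-based and manifold samplers avoid this slowdown, but use the Jacobian of the fine model [12, 13, 14]. The closest multifidelity method is Latent-IMH [15], which corrects approximate samples with the exact operator in linear problems.

Our main contribution is a nearly sharp answer for nonlinear problems. We regard the model error at a reduced posterior sample as a function of the data given to the reduced model. Let $\varepsilon$ be the Lipschitz constant of this function, and $\kappa$ its squared Sobolev size relative to the signal. Neither quantity is divided by the noise level. At fixed accuracy, the number of fine solves per sample is as follows.

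| Setting | Fine solves | Result |
|---|---|---|
| $\varepsilon<1$ | at most $e^{O(\kappa)}\log(1/\sigma)$ | Theorem 1 |
| any $\varepsilon$, nondegenerate $F$ | at most $e^{O(\kappa)}\operatorname{polylog}(1/\sigma)$ | Theorem 2 |
| every algorithm, $\varepsilon<1$ | at least $e^{\Omega(\kappa)}\log(1/\sigma)/\log\log(1/\sigma)$ | Theorem 3(a) |
| every algorithm, $\varepsilon=1$ | at least of order $1/\sigma$ | Theorem 3(b) |

Theorem 4 deduces that, for a smooth underdetermined problem, every convergent sequence of discretizations has one member that works at all noise levels. To our knowledge, these are the first noise-uniform guarantees for exact sampling with a fixed reduced model and a nonlinear black-box forward map.

Several ingredients are borrowed. The iteration is defect correction [16]. Freezing the random numbers of a simulator and solving for the data is the idea behind [12, 13, 17]. The appearance of the Frobenius norm parallels Ramer's theorem [18]. The branching sampler is a splitting method [19] run along Gaussian localization [20]. The lower bound uses a progress argument in the tradition of [21].

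Section 2 sets out the problem and the cost model. Section 3 defines the corrections. Section 4 presents the algorithms and proves the upper and lower bounds. Section 5 treats general discretizations and subsurface flow, and Section 6 discusses limitations.

## 2 Bayesian formulation and posterior exploration

### 2.1 Bayesian formulation and computational cost

Let $x$ have prior $\pi_0$ on a standard Borel space, and let $F$ be a measurable map into $\mathbb R^m$. The data are
$$y=F(x)+\text{noise},\qquad \text{noise}\sim\mathcal N(0,\sigma^2I). \tag{1}$$
We write $\pi^y$ for the posterior. A *fine solve* is one evaluation of $F$. We count only fine solves, except where stated otherwise.

An algorithm has *error $\delta$* if the total variation distance $d_{\rm TV}$ between its output law and $\pi^y$ is at most $\delta$ on average over $y$ drawn from (1).

We write $|a|_C^2=a^\top C^{-1}a$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a standard Gaussian vector $\xi$ we use repeatedly that
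$$\mathbb E\,e^{|D\xi|^2}=\det(I-2D^\top D)^{-1/2}\le e^{2\|D\|_F^2}\qquad\text{if }\|D\|^2\le\tfrac14 . \tag{2}$$

### 2.2 Metropolis–Hastings with independent proposals

Let $\pi$ and $Q$ be equivalent probability measures, and put $w=d\pi/dQ$. The independence sampler proposes $x'\sim Q$ and accepts with probability $\min\{1,w(x')/w(x)\}$. The following estimate uses its standard monotone coupling [22].

**Lemma 1.** *Start the sampler from a draw of $Q$. For every $M\ge1$, its law after $N$ iterations is within $2\pi(w>M)+e^{-N/(2M)}$ of $\pi$. Its stationary acceptance rate is at least $1-2d_{\rm TV}(\pi,Q)$.*

*Proof.* Put $t=\pi(w>M)$. We may assume $t\le1/2$. Run a second chain from $\pi$, with the same proposals and uniform variables. Both initial weights are at most $M$ with probability at least $1-2t$.

A proposal rejected by the chain of larger weight is lighter than that chain, so the order of the weights is preserved. When the heavier chain accepts, both accept and the chains merge. At each step this has probability at least $\mathbb E_Q\min\{1,w/M\}\ge(1-t)/M$. This proves the first claim.

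The stationary acceptance rate equals $1-d_{\rm TV}(\pi\otimes Q,Q\otimes\pi)$, which gives the second. ∎

## 3 Approximations to the forward map and posterior distribution

### 3.1 Data coordinates for a reduced model

We need a sampler for the reduced posterior that can be rerun on different data with the same random numbers $\omega$.

Fix $0<\tau\le\sigma$, and let $\rho$ be the density of $\mathcal N(0,\tau^2I)$. *Data coordinates* consist of a probability measure $\lambda(d\omega)$, densities $p_\omega$ on $\mathbb R^m$, and maps $X(u,\omega)$ and $E(u,\omega)$. All are jointly measurable and computable without fine solves. We require that
$$\omega\sim\lambda,\ \ u\sim p_\omega\quad\Longrightarrow\quad (X,E)\sim\pi_0\otimes\mathcal N\big(0,(\sigma^2-\tau^2)I\big).$$
Define
$$T_\omega(u)=F(X(u,\omega))+E(u,\omega),\qquad B_\omega(u)=T_\omega(u)-u .$$
The coordinate $u$ is the reduced model's prediction. When $F^*(X)+E=u$, the function $B_\omega$ is the model reduction error $F-F^*$ evaluated at $X$. One value of $B_\omega$ costs one fine solve.

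The exact and reduced posteriors in these coordinates are
$$P^y=\frac{p_\omega(u)\,\rho(y-T_\omega(u))}{Z(y)}\,du\,\lambda(d\omega),\qquad P_*^y=\frac{p_\omega(u)\,\rho(y-u)}{Z_*(y)}\,du\,\lambda(d\omega).$$
Integrating out $E$ shows that $X$ maps $P^y$ to $\pi^y$ for every $y$. Sampling $P^y_*$ needs no fine solves.

Unless indicated otherwise, $\mathbb E$ and $\mathbb P$ refer to the joint law
$$\omega\sim\lambda,\qquad u\sim p_\omega,\qquad e\sim\rho,\qquad y=T_\omega(u)+e .$$
Both $Z$ and $Z_*$ are probability densities in $y$. Hence the evidence ratio $r=Z/Z_*$ satisfies
$$\mathbb E\,r(y)^{-1}=1. \tag{3}$$

For $\tau<\sigma$, data coordinates exist for every prior and reduced model. Take $p_\omega$ to be the density of $F^*(x)+E$, and let $X(u,\omega)$ be any sampler of $x$ given $F^*(x)+E=u$, such as a conditional transport map. Section 5 gives a construction that uses only values of $F^*$.

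### 3.2 Model error relative to the signal

**Assumption 1.** There are constants $\gamma$, $\varepsilon$ and $\kappa$, with $0<\varepsilon^2\le\kappa$, and positive definite matrices $\Gamma_\omega\preceq\gamma^2I$, such that for every $\omega$:

1. The density $p_\omega$ is positive and $C^2$, with $-\nabla^2\log p_\omega\preceq\Gamma_\omega^{-1}$ and $\tau^2\operatorname{tr}\Gamma_\omega^{-1}\le1/4$.
2. The error $B_\omega$ is $\varepsilon$-Lipschitz, $|B_\omega|^2_{\Gamma_\omega}\le\kappa$, and $\|\nabla B_\omega\|_F^2\le\kappa$ almost everywhere.

The matrix $\Gamma_\omega$ plays the role of the signal covariance. For small noise we take $\tau=\sigma$, so that $\gamma/\tau$ is a signal-to-noise ratio. No regularity in $\omega$ is assumed.

As an example, take a standard Gaussian prior and $F^*(x)=Ax$. Let $\omega=(x_0,e_0)$ be a draw from the prescribed law of $(X,E)$, and set
$$\Gamma=AA^\top+(\sigma^2-\tau^2)I,\qquad X=x_0+A^\top\Gamma^{-1}(u-Ax_0-e_0),\qquad E=u-AX,$$
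with $p_\omega=\mathcal N(0,\Gamma)$. Suppose $AA^\top\succeq s_0^2I$, take $\tau=\min\{\sigma,s_0/(2\sqrt m)\}$, and let $B=F-F^*$ be $C^1$. Then Assumption 1 holds for every $\sigma$ with
$$\varepsilon=\frac{\sup\|\nabla B\|}{s_0},\qquad \kappa=\frac{\sup\max\{|B|^2,\|\nabla B\|_F^2\}}{s_0^2},$$
whenever these are finite. The error may therefore exceed the noise by any factor.

### 3.3 State-dependent corrections

The first approximation solves the reduced problem, measures the error at the solution, subtracts it from the data, and repeats.

**Approximation 1** (iterated zeroth-order correction). Given $\omega$ and $y$, put
$$b_0=0,\qquad b_{k+1}=B_\omega(y-b_k),\qquad b=b_n .$$
Let $Q^y$ be the law of $(u^*-b,\omega)$ when $(u^*,\omega)\sim P^y_*$.

The shift $b$ depends on $\omega$ but not on $u^*$, so no Jacobian arises. Consequently $dP^y/dQ^y=W/r(y)$, where
$$W=\frac{p_\omega(u)}{p_\omega(u+b)}\cdot\frac{\rho(y-u-B_\omega(u))}{\rho(y-u-b)} . \tag{4}$$
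One draw from $Q^y$, together with its weight $W$, costs $n+1$ fine solves.

For $\varepsilon\ge1$ this iteration may diverge. The second approximation measures the error at a random point of a Gaussian cell, and widens the likelihood by the spread of that cell.

**Approximation 2** (stochastic correction on shrinking cells). Suppose $p_\omega$ is Gaussian with covariance $\Gamma_\omega$. Put
$$n=\lceil2\log_2(\gamma/\tau)\rceil,\qquad t_0=0,\qquad t_k=2^{k-n}\tau^{-2}\quad(1\le k\le n).$$
Introduce pseudo-observations $z_k\sim\mathcal N(u,(t_k-t_{k-1})^{-1}I)$ for $1\le k\le n$, independent given $u$, and set $z_{n+1}=z_{n+2}=u$.

The *cell* $p_k$ is the prior law of $u$ given $(\omega,z_1,\dots,z_k)$. For $k\le n$ it is Gaussian with covariance $C_k=(\Gamma_\omega^{-1}+t_kI)^{-1}$. For $k>n$ it is a point mass.

Let $c_{-1}=0$ and $c_k=B_\omega(u_k)$, where $u_k$ is a fresh draw from $p_k$. The corrected likelihood of the cell is the Gaussian integral
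$$\ell_k(c)=\int\rho(y-u-c)\,p_k(du).$$

## 4 Algorithms and main results

### 4.1 Two moment bounds

The logarithms of the two factors in (4) contain first-order terms, such as $\operatorname{tr}\nabla B_\omega$, that are not bounded by any function of $\kappa$. The next lemma shows that they cancel on average. The reason is a change of variables whose Jacobian determinant is of second order in the error.

**Lemma 2.** *Let $p$ be a positive $C^2$ density with $-\nabla^2\log p\preceq C^{-1}$. Let $B$ and $b$ be maps of $\mathbb R^m$ with Lipschitz constants $\varepsilon$ and $L\varepsilon$, such that $\|\nabla B\|_F^2\le\kappa$ and $\|\nabla b\|_F^2\le L^2\kappa$ almost everywhere. For independent $u\sim p$ and $e\sim\rho$, put $y=u+B(u)+e$ and*
$$\Delta=B(u)-b(y),\qquad W=\frac{p(u)\rho(e)}{p(u+b(y))\rho(e+\Delta)},\qquad H=|b(y)|_C^2+\frac{|\Delta|^2}{\tau^2}.$$
*If $0<\theta\le1$ and $12\theta L\varepsilon^2\le1$, then*
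$$\mathbb E\big[W^{2\theta}e^{-3\theta H}\big]\le e^{12\theta L\kappa}.$$

*Proof.* The function $\log p+\frac12|\cdot|_C^2$ is convex. For $s>0$, the point $u$ is a convex combination of $u+a$ and $u-sa$, with weights $s/(1+s)$ and $1/(1+s)$. Hence
$$p(u)^{1+s}p(u+a)^{-s}\le p(u-sa)\,e^{s(1+s)|a|_C^2/2}. \tag{5}$$
The same holds for $\rho$ with $C=\tau^2I$. Take $s=2\theta$, so that $s(1+s)\le6\theta$. Writing $e=y-u-B(u)$, we obtain
$$\mathbb E\big[W^{2\theta}e^{-3\theta H}\big]\le\iint p\big(u-sb(y)\big)\,\rho(e-s\Delta)\,du\,dy .$$
Substitute
$$u'=u-s\,b(y),\qquad y'=y-(1+s)B(u).$$
The integrand becomes $p(u')\rho(y'-u')$, which is a probability density in $(u',y')$.

The substitution is Lipschitz. It is injective because $s(1+s)L\varepsilon^2\le1/2$. Its Jacobian determinant is $\det(I-D)$, where $D=s(1+s)\nabla B(u)\nabla b(y)$. We have $\|D\|\le1/2$ and $\|D\|_*\le6\theta L\kappa$, so
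$$|\log\det(I-D)|\le\sum_{j\ge1}|\operatorname{tr}D^j|\le2\|D\|_*\le12\theta L\kappa .$$
The change of variables formula completes the proof. ∎

The hypotheses on $b$ hold whenever $b=B\circ S$ with $S$ an $L$-Lipschitz map. For smooth $B$ this is the chain rule. In general, mollify $B$ and pass to the weak limit of the gradients.

**Lemma 3.** *Under Assumption 1, the increment $R=|B_\omega(u+e)-B_\omega(u)|/\tau$ satisfies*
$$\mathbb E\,e^{\alpha R^2}\le e^{4\alpha\kappa}\qquad\text{for }0\le\alpha\le1/(8\varepsilon^2).$$

*Proof.* Fix $\omega$ and omit it from the notation. By mollification and Fatou's lemma we may assume $B$ is smooth. By Jensen's inequality it suffices to treat $\alpha=1/(8\varepsilon^2)$.

Write $e=\tau\xi$ and $f(v,\xi)=\exp(\alpha|\nabla B(v)\xi|^2)$. Then $e^{\alpha R^2}\le\int_0^1f(u+te,\xi)\,dt$. For fixed $t$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E f(u+te,\xi)\big)^2\le\Big(\mathbb E_\xi\!\int p(v)f(v,\xi)^2dv\Big)\Big(\mathbb E_\xi\!\int\frac{p(v-te)^2}{p(v)}dv\Big).$$
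By (2), the first factor is at most $e^{4\alpha\kappa}$. By (5) with $s=1$, and then (2), the second is at most $\mathbb E\exp(|e|_\Gamma^2)\le e^{1/2}$. Finally, $1/2=4\alpha\varepsilon^2\le4\alpha\kappa$. ∎

### 4.2 Logarithmic cost for a contracting correction

**Algorithm 1.** Draw the initial state from $Q^y$ and compute its weight $W$. At each iteration:

1. Draw a proposal from $Q^y$ by Approximation 1, and compute its weight $W'$ by (4).
2. Accept it with probability $\min\{1,W'/W\}$.
3. Report $X(u,\omega)$ at the current state.

**Theorem 1.** *Suppose Assumption 1 holds with $\varepsilon<1$. Put*
$$L=\frac1{1-\varepsilon},\qquad K=23L^2\kappa,\qquad\theta=\min\{1,(7\varepsilon L)^{-2}\},\qquad n=\Big\lceil\frac{\log(\gamma/\tau)}{\log(1/\varepsilon)}\Big\rceil .$$
*Algorithm 1 uses $n+1$ fine solves per iteration, and its output law converges to $\pi^y$ for every $y$. Moreover:*

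*(a) $\mathbb E\,W^\theta\le e^{\theta K}$.*

*(b) A single proposal has error at most $\sqrt{K/2}$. The stationary acceptance rate, averaged over $y$, is at least $1-\sqrt{2K}$.*

*(c) For $0<\delta<1$, the error is at most $\delta$ after $\lceil2e^K(4/\delta)^{2/\theta}\log(2/\delta)\rceil$ iterations.*

*Proof.* The weights are positive and finite, so convergence follows from Lemma 1.

(a) Fix $\omega$. Since $1+\varepsilon L=L$, induction shows that $y\mapsto y-b_k(y)$ is $L$-Lipschitz. Thus Lemma 2 applies to $b=b_n$ with $C=\Gamma_\omega$, and its weight is (4).

Put $\Delta_k=B_\omega(u)-b_k$. Then $y-b_k=u+e+\Delta_k$, so
$$|\Delta_{k+1}|=|B_\omega(u)-B_\omega(u+e+\Delta_k)|\le\tau R+\varepsilon|\Delta_k| .$$
Also $|\Delta_0|\le\gamma\sqrt\kappa$ and $\varepsilon^n\gamma\le\tau$. Hence $|\Delta_n|\le\tau(LR+\sqrt\kappa)$. As $b$ is a value of $B_\omega$, it follows that
$$H\le3\kappa+2L^2R^2 .$$
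The choice of $\theta$ ensures $6\theta L^2\le1/(8\varepsilon^2)$. The Cauchy–Schwarz inequality and Lemmas 2 and 3 give
$$\mathbb E\,W^\theta\le\big(\mathbb E\,W^{2\theta}e^{-3\theta H}\big)^{1/2}\big(\mathbb E\,e^{3\theta H}\big)^{1/2}\le\exp\!\big(\tfrac12\theta\kappa(12L+9+24L^2)\big)\le e^{\theta K}.$$

(b) By Jensen's inequality, (a) gives $\mathbb E\log W\le K$, and (3) gives $\mathbb E\log r\ge0$. The mean Kullback–Leibler divergence of $P^y$ from $Q^y$ is therefore at most $K$. Apply Pinsker's inequality and Lemma 1.

(c) By (a) and (3),
$$\mathbb E(W/r)^{\theta/2}\le(\mathbb E\,W^\theta)^{1/2}(\mathbb E\,r^{-\theta})^{1/2}\le e^{\theta K/2}.$$
For $M=e^K(4/\delta)^{2/\theta}$, Markov's inequality gives $\mathbb P(W/r>M)\le\delta/4$. Apply Lemma 1 and average over $y$. ∎

The noise level thus affects only $n$. It does not enter the bounds on the acceptance rate or the number of iterations.

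### 4.3 Errors of arbitrary size

Algorithm 2 grows a random tree. A node at level $k$ carries the path
$$\nu_k=(\omega,z_1,\dots,z_k,c_0,\dots,c_{k-1}).$$

**Algorithm 2.**

1. Create a Poisson number of level-0 nodes, with mean $N$. Draw their values of $\omega$ independently from $P^y_*$.
2. For $k=0,\dots,n+1$, process each level-$k$ node independently:
   - Draw $u_k\sim p_k$ and compute $c_k=B_\omega(u_k)$.
   - Create a Poisson number of children, with mean $\ell_k(c_k)/\ell_k(c_{k-1})$.
   - For each child, draw $u'$ from the law proportional to $\rho(y-u'-c_k)\,p_k(du')$, and generate $z_{k+1}$ from $u'$.
3. Choose a level-$(n+2)$ node uniformly and report $X(z_{n+2},\omega)$.

If there is no such node, or if more than $q$ fine solves would be needed, report an arbitrary point.

**Theorem 2.** *Suppose Assumption 1 holds, with any $\varepsilon$, and $p_\omega$ is Gaussian with covariance $\Gamma_\omega$. Suppose that for some $L\ge1$,*
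$$|T_\omega(u)-T_\omega(u')|\ge|u-u'|/L\qquad\text{for all }u,u',\omega. \tag{6}$$
*Put $K=60L^2\kappa$ and $\theta=\min\{1,(16\varepsilon L)^{-2}\}$. For $0<\delta<1$ and a suitable $N$, Algorithm 2 has error at most $\delta$ with the budget*
$$q=e^{2K}\big(8(n+3)/\delta\big)^{3+2/\theta},\qquad n=\lceil2\log_2(\gamma/\tau)\rceil .$$

*Proof.* Let $\Pi$ be the prior law of $(\omega,u)$ together with all the $z_k$ and $c_k$. Extend $\mathbb P$ and $P^y$ to these variables.

*Step 1: mean measures.* By Bayes' formula, a child draws $z_{k+1}$ from its conditional law under $\Pi$, reweighted by $\ell_{k+1}(c_k)/\ell_k(c_k)$. By induction, the level-$k$ nodes have mean measure
$$\frac{N}{Z_*(y)}\,\ell_k(c_{k-1})\,\Pi(d\nu_k). \tag{7}$$
Since $c_{n+1}=B_\omega(u)$, this equals $Nr(y)P^y$ at level $n+2$. The same calculation shows that a level-$k$ node has, on average,
$$G_k=\frac{\int\rho(y-T_\omega(u'))\,p_k(du')}{\ell_k(c_{k-1})}$$
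descendants at the last level. This remains true conditionally on $c_k$.

*Step 2: we show that $\mathbb E\,G_k^\theta\le e^{\theta K}$.* Put
$$Y_k^2=t_{\min\{k,n\}}\,|B_\omega(u)-c_{k-1}|^2 .$$
For $1\le k\le n+1$, the points $u$ and $u_{k-1}$ are conditionally independent draws from $p_{k-1}$. Its covariance satisfies $t_{\min\{k,n\}}C_{k-1}\preceq2I$.

We use the Maurey–Pisier inequality [23]. For independent standard Gaussian vectors $\xi,\xi'$, a Lipschitz map $f$ and a nonnegative convex function $\Phi$,
$$\mathbb E\,\Phi\big(f(\xi)-f(\xi')\big)\le\mathbb E\,\Phi\big(\tfrac\pi2\nabla f(\xi)\xi'\big).$$
It follows from Jensen's inequality along the arc $\xi\sin t+\xi'\cos t$. Together with (2), it gives
$$\mathbb E\,e^{\alpha Y_k^2}\le e^{10\alpha\kappa}\qquad\text{for }0\le\alpha\le1/(20\varepsilon^2). \tag{8}$$
This also holds for $Y_0=0$.

By (6) and invariance of domain, $T_\omega$ is a bijection with an $L$-Lipschitz inverse. For the analysis only, put $b(y)=B_\omega(T_\omega^{-1}y)$ and $\Delta=B_\omega(u)-b(y)$. Then $T_\omega^{-1}y=u+e+\Delta$, so
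$$|\Delta|\le L\,|y-T_\omega(u+e)|=L\tau R .$$

Let $k\le n$, condition on $\nu_k$, and write $c=c_{k-1}$. Apply Lemma 2 to the density $p_k$, the error $B_\omega-c$, the data $y-c$ and the shift $b(y)-c$. Its weight is
$$W_k=\frac{p_k(u)\,\rho(y-T_\omega(u))}{p_k(u+b(y)-c)\,\rho(y-u-b(y))}.$$
This is a ratio of two densities in $(u,y)$, and the ratio of their $y$-marginals is $G_k$. Jensen's inequality for $t\mapsto t^{1+\theta}$ gives $\mathbb E\,G_k^\theta\le\mathbb E\,W_k^\theta$.

Since $t_k\le\tau^{-2}$, the quantity $H$ of Lemma 2 satisfies
$$H=|b-c|_{\Gamma_\omega}^2+t_k|b-c|^2+|\Delta|^2/\tau^2\le4\kappa+3L^2R^2+2Y_k^2 .$$
Lemma 3, (8) and the Cauchy–Schwarz inequality give $\mathbb E\,e^{3\theta H}\le e^{\theta\kappa(72+36L^2)}$. As in Theorem 1,
$$\mathbb E\,G_k^\theta\le\exp\!\big(\tfrac12\theta\kappa(12L+72+36L^2)\big)\le e^{\theta K}.$$

For $k=n+1$, integration over $e$ gives
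$$\mathbb E\,G_{n+1}^\theta=\mathbb E\,e^{\theta(1+\theta)Y_{n+1}^2/2}\le e^{\theta K}.$$
Also $G_{n+2}=1$. Marginalizing over $\omega$ at level 0 gives $\mathbb E\,r^\theta\le\mathbb E\,G_0^\theta$.

*Step 3: accuracy.* Put
$$M=e^K\big(8(n+3)/\delta\big)^{1/\theta},\qquad N=16(n+3)M/\delta^2 .$$
Call a path *good* if $G_k\le M$ for all $k$. By Step 2, $\mathbb P(\text{bad})\le\delta/8$ and $\mathbb P(r>M)\le\delta/8$.

Fix $y$, and ignore the budget for now. Let $V$ be the number of final nodes, and $V_g$ the number with good paths. For a level-$k$ node, let $g_k(\nu_k,c_k)$ be its expected number of good final descendants. Then $g_k\le G_k\mathbf 1\{G_k\le M\}\le M$.

The sums of $g_k$ over successive levels form a martingale ending at $V_g$. Given the previous level, each level is a Poisson process. The variance of the $k$th increment is therefore the integral of $g_k^2$ against the mean measure, which is at most $M\,\mathbb EV_g$. Thus $\operatorname{Var}V_g\le(n+3)MNr$.

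The final mean measure is $NrP^y$. Choosing a final node uniformly replaces the normalization $Nr$ by $V$. The total variation error given $y$ is therefore at most
$$\mathbb E\Big[\Big|\frac V{Nr}-1\Big|\ \Big|\ y\Big]\le2P^y(\text{bad})+\sqrt{\frac{(n+3)M}{Nr}} .$$
By (3), its average over $y$ is at most $\delta/2$.

*Step 4: cost.* By (7), the expected number of fine solves given $y$ is $Nr\sum_{k=0}^{n+1}Z_k(y)/Z(y)$. Here each $Z_k=\int\ell_k(c_{k-1})\,d\Pi$ is a probability density in $y$. The expected cost on the event $\{r\le M\}$ is thus at most $(n+2)NM$.

Since $q\ge4(n+2)NM/\delta$, the budget is exceeded with probability at most $\delta/4+\delta/8$. Adding this to the error in Step 3 proves the theorem. ∎

Without the budget, the final population is an unbiased estimate of a multiple of the posterior, by (7). Accepting a new run with probability $\min\{1,V'/V\}$ then gives an exact Markov chain, as in [24].

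### 4.4 Lower bounds

We now allow any randomized algorithm that makes at most $q$ adaptive fine solves. This includes every scheme for learning the error from past solves.

Take $x=(u,\omega)\sim\mathcal N(0,I_{m+1})$ and $F^*(x)=u$, with $\tau=\sigma$, $X=x$, $E=0$ and $\Gamma_\omega=I$. Say that an algorithm *produces $N$ samples* if the law of its output is within $1/4$ of $(\pi^y)^{\otimes N}$ in total variation, on average over $y$.

**Theorem 3.** *(a) Let $0<\varepsilon<1$ and $\kappa=\varepsilon^2m$, and let $\sigma$ be sufficiently small in terms of $\varepsilon$ and $m$. If an algorithm produces $N$ samples for every $F$ satisfying Assumption 1, then*
$$q\ge\frac N{400}\,e^{\kappa/288}\,\frac{\log(1/\sigma)}{\log\log(1/\sigma)} .$$

*(b) Let $m=\varepsilon=\kappa=1$ and $\sigma\le1/2$. If an algorithm produces one sample for every $F$ satisfying Assumption 1, then $q+1\ge1/(25\sigma)$.*

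*Proof.* Divide the $\omega$-axis into $J$ intervals of equal prior mass, called *fibres*. We choose $F$ at random, independently and with the same law on each fibre. We count the outputs as additional queries.

Let $F'$ be obtained from $F$ by resampling the fibre of the true parameter. Then $F'$, $y$ and the index of that fibre are independent. The runs on $F$ and $F'$ agree unless that fibre is queried, which has probability at most $(q+N)/J$. By taking $J$ large, we may therefore analyse the algorithm as though $y$ were independent of the forward map.

*Part (a), construction.* Let $\Lambda=4n^6$, where $n$ is the largest integer for which $\sigma\le\Lambda^{-(n+2)}$. Then
$$n\sim\frac{\log(1/\sigma)}{6\log\log(1/\sigma)} .$$
Let $\psi(t)=\operatorname{dist}(t,\mathbb Z)$. Let $I_k(t)$ be the half-open interval of the grid $\Lambda^{-k}\mathbb Z$ that contains $t$. Define
$$S(t)=t+\frac\varepsilon{4n}\sum_{k=1}^n\zeta_{I_k(t)}\frac{\psi(\Lambda^kt)}{\Lambda^k}+\frac\varepsilon4\,\zeta_{I_{n+1}(t)}\frac{\psi(\Lambda^{n+1}t)}{\Lambda^{n+1}} .$$
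The coefficients $\zeta_I$ are independent. They are uniform on $[-1,1]$ at levels $k\le n$, and are uniform signs at level $n+1$. Let $\chi(t)$ be the sign of the derivative of the last term.

Take independent copies $S_{j,i}$, with signs $\chi_{j,i}$, and set $F(u,\omega)_i=S_{j,i}^{-1}(u_i)$ on fibre $j$. Since $|S'-1|\le\varepsilon/2$ and $|S(t)-t|\le\varepsilon$, Assumption 1 holds. We use the following property.

> *Locality.* Changing $\zeta_I$ leaves the set $S(I)$ fixed, and changes $S^{-1}$ only on that set.

Call $y$ *regular* if $\operatorname{dist}(\Lambda^ky_i,\frac12\mathbb Z)\ge n^{-3}$ for all $i$ and all $1\le k\le n+1$. The density of $y_i$ is bounded by a fixed multiple of a fixed Gaussian density. Hence $y$ is regular with probability $1-O(m/n^2)$.

The *depth* of a point $x$ is the largest $k\le n+1$ such that $F(x)_i\in I_k(y_i)$ for some $i$, or zero if there is none. If $\kappa\ge576$, call fibre $j$ *marked* when
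$$\sum_i\chi_{j,i}(y_i)\ge\varepsilon m/12 .$$
If $\kappa<576$, call every fibre marked. A point is *successful* if $y$ is regular, the point has depth $n+1$, and its fibre is marked.

*Posterior samples are usually successful.* Jointly with $(F,y)$, a posterior sample has the law of the true parameter $x$. With probability $1-o(1)$, the data are regular and $|F(x)_i-y_i|\le n\sigma$ for all $i$. Then $F(x)_i$ and $y_i$ lie in the same half of $I_{n+1}(y_i)$.

Condition on the coefficients of levels at most $n$. Since $\Lambda$ is even, $S$ without its last term has a constant slope $c\in[3/4,5/4]$ on each interval $I$ of level $n+1$. For either value of $\zeta_I$, the set where $\chi\circ S^{-1}=1$ occupies a fraction $\frac12+\frac\varepsilon{8c}$ of $S(I)$. It lies at the left end for one sign and at the right end for the other.

Averaged over $\zeta_I$, the value of $\chi\circ S^{-1}$ is therefore 1 on a central part of $S(I)$ of relative length at least $\varepsilon/5$, and 0 elsewhere. For large $n$, the union of these central parts has Gaussian measure at least $\varepsilon/6$.

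The variables $\chi_{j,i}(F(x)_i)$ are thus independent signs with means at least $\varepsilon/6$. By Hoeffding's inequality, their sum falls below $\varepsilon m/12$ with probability at most $e^{-\kappa/288}$. In both cases for $\kappa$, the point $x$ is successful with probability at least $1-e^{-2}-o(1)\ge0.85$.

Let $U\le N$ be the number of distinct fibres containing a successful output. Each fibre has posterior mass at most $\sup\rho/(JZ(y))$, and $Z$ is bounded below on compact sets, uniformly in $F$ and $J$. For large $J$, exact independent samples therefore give $\mathbb EU\ge0.8N$. The algorithm gives $\mathbb EU\ge0.55N$ on $F$, and hence
$$\mathbb EU\ge N/2\quad\text{on }F'. \tag{9}$$

*Successful points are expensive.* Run the algorithm on $F'$ with a fixed regular $y$. Suppose a query enters a fibre whose largest previous depth is $k-1$, with $1\le k\le n$. Call the query *lucky* if its depth is at least $k+1$.

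By locality, the past answers do not depend on that fibre's coefficients $\zeta_{I_k(y_i)}$. Condition on the past and on all other coefficients. Let $t$ be the left endpoint of $I_{k+1}(y_i)$. Regularity gives $\psi(\Lambda^kt)\ge n^{-3}/2$. Thus $S_{j,i}(t)$ is uniform on an interval of length at least $\varepsilon\Lambda^{-k}/(4n^4)$.

A lucky query requires $|u_i-S_{j,i}(t)|\le2\Lambda^{-k-1}$ for some $i$. Its conditional probability is at most $2m/(\varepsilon n^2)\le1/n$.

Call a fibre *opened* once it has received a query of depth $n+1$. An opened fibre has received either a lucky query or at least $n+1$ queries. The expected number of opened fibres is therefore at most $2(q+N)/n$.

By locality again, the run up to the first opening of a fibre does not depend on its signs $\zeta_{I_{n+1}(y_i)}$. Being opened is thus independent of being marked. By Hoeffding's inequality, a fibre is marked with probability at most $e^{2-\kappa/288}$, in both cases for $\kappa$. Hence
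$$\mathbb EU\le2e^{2-\kappa/288}(q+N)/n .$$
With (9), this gives $q\ge Nne^{\kappa/288}/60$ for $n\ge60$, which proves (a).

*Part (b).* On fibre $j$, let $F=u+\psi(u-\vartheta_j)$, with $\vartheta_j$ uniform on $[0,1]$. Mark the fibre if $\psi(y-\vartheta_j)\le3\sigma$.

With probability $1/2$, the true parameter lies on a flat piece of $F$, where $F\in\vartheta_j+\mathbb Z$. A posterior sample therefore lies in a marked fibre with probability at least $0.498$. On $F'$, each newly queried fibre is marked with probability at most $6\sigma$. Letting $J\to\infty$ gives $6\sigma(q+1)\ge0.248$, which proves (b). ∎

The bound in (a) is proportional to $N$, so in this class the cost cannot be amortized by learning during a long run. Part (b) shows that the threshold $\varepsilon<1$ in Theorem 1 is sharp, and that (6) cannot be omitted from Theorem 2.

## 5 Application to coarse-grid models

### 5.1 One discretization for all noise levels

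A nonlinear forward map may have folds, so Assumption 1 need not hold globally. For sampling at a prescribed accuracy, it is enough that it holds locally with high probability.

**Theorem 4.** *Suppose that under the prior $x=(a,v)$, where $a\sim\mathcal N(0,I_m)$ is independent of $v$, and $v$ has any law. Suppose $F$ is $C^1$ in $a$, and $\partial_aF$ is invertible almost surely. Let $F^*_l$ be measurable maps that converge to $F$ in prior probability.*

*For every $\delta>0$ there are an index $l$ and a constant $C$ with the following property. For every $\sigma\in(0,1]$, Algorithm 1, with coordinates built from values of $F^*_l$, uses at most $C+\log_2(1/\sigma)$ fine solves per iteration. A single proposal has error at most $\delta$, and the mean stationary acceptance rate is at least $1-2\delta$.*

*Proof.* Fix $0<h<1$ and $M\ge1$, to be chosen below, and put $\tau=\min\{\sigma,h/(2M\sqrt m)\}$. Let $\omega=(a_0,v,E)$ have independent components, with $a_0\sim\mathcal N(0,(1-h^2)I)$ and $E\sim\mathcal N(0,(\sigma^2-\tau^2)I)$.

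Let $A$ be the forward-difference Jacobian of $F_l^*(\cdot,v)$ at $a_0$, with step $h$. Replace it by $I$ unless it is invertible with $\|A\|,\|A^{-1}\|\le M$. For an independent standard Gaussian vector $\xi$, set
$$u=F^*_l(a_0,v)+hA\xi+E,\qquad X=(a_0+h\xi,\,v).$$
These are data coordinates, and $p_\omega$ is Gaussian with covariance $\Gamma_\omega=h^2AA^\top$. The first part of Assumption 1 holds with $\gamma=hM$. The error and its derivative are
$$B_\omega=F(a_0+h\xi,v)-F^*_l(a_0,v)-hA\xi,\qquad\nabla_uB_\omega=\big(\partial_aF(X)-A\big)A^{-1}.$$

Put $\delta'=\delta/24$, and choose the constants in the following order.

1. Choose $M$ so that $\|\partial_aF\|$ and $\|(\partial_aF)^{-1}\|$ are at most $M/2$ with prior probability at least $1-\delta'$.
2. Choose $\varepsilon\le1/2$ so that $\kappa=\varepsilon^2\max\{m,M^2\}\le1$, and so that $K$ in Theorem 1 satisfies $\sqrt{K/2}\le\delta'$.
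3. Put $R_0=(\sqrt m+2)/\delta'$. By Markov's inequality, $|\xi|+|e|_{\Gamma_\omega}+1\le R_0$ with probability at least $1-\delta'$.
4. Choose a small $\eta>0$, then a small $h$, and then a large $l$, as follows.

As $h\to0$, the law of $a_0$ tends to that of $a$ in total variation. By continuity of $\partial_aF$, for small $h$ the following hold with probability at least $1-3\delta'$: the bounds of item 1 at $(a_0,v)$, and
$$\|\partial_aF(a_0+h\xi,v)-\partial_aF(a_0,v)\|\le\eta\qquad\text{for all }|\xi|\le R_0 .$$
The $m+1$ difference points have laws that are absolutely continuous with respect to the prior. For large $l$, we thus have $|F_l^*-F|\le h\eta$ at all of them with probability at least $1-\delta'$.

Call $\omega$ *good* if all these bounds hold. Then $\|A-\partial_aF(a_0,v)\|\le3\eta\sqrt m$ before any replacement. If $\eta$ is small in terms of $M$, $m$, $R_0$ and $\varepsilon$, no replacement occurs. Moreover, on the ellipsoid $\{u:|\xi|\le R_0\}$,
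$$\|\nabla B_\omega\|\le\varepsilon,\qquad|B_\omega|\le h\varepsilon .$$
None of these choices depends on $\sigma$.

For good $\omega$, let $\tilde B_\omega$ be $B_\omega$ composed with Euclidean projection onto this ellipsoid. For other $\omega$, let $\tilde B_\omega=0$. Then $\tilde B_\omega$ satisfies Assumption 1.

Let $P=Z(y)P^y\,dy$ and $Q=Z_*(y)Q^y\,dy$ be the joint laws, and let $\tilde P,\tilde Q$ be their analogues for $\tilde B_\omega$. The proof of Theorem 1 uses only $\lambda$, $p_\omega$ and the error function. It bounds the Kullback–Leibler divergence of $\tilde P$ from $\tilde Q$ by $K$, so $d_{\rm TV}(\tilde P,\tilde Q)\le\delta'$.

Generate the original and modified laws from the same $(\omega,\xi,e)$. Suppose $\omega$ is good and the event of item 3 holds. Since $|\tilde B_\omega|_{\Gamma_\omega}\le1$, every evaluation of the error then takes place inside the ellipsoid. Hence $d_{\rm TV}(P,\tilde P)$ and $d_{\rm TV}(Q,\tilde Q)$ are both at most $5\delta'$. It follows that
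$$\mathbb E\,d_{\rm TV}(P^y,Q^y)\le2\,d_{\rm TV}(P,Q)\le22\delta'\le\delta .$$
Lemma 1 gives the acceptance rate. The bound $n\le1+\log_2(hM/\tau)$ gives the cost. ∎

In these coordinates, the reduced posterior of $(a_0,v)$ has likelihood
$$\mathcal N\big(y;\,F_l^*(a_0,v),\ \sigma^2I+h^2AA^\top\big),$$
and the remaining variables are conditionally Gaussian. This is an approximation error model whose covariance stays nondegenerate as $\sigma\to0$. For each $y$, rejection sampling draws from it with an expected number of coarse solves that is bounded uniformly in $\sigma$, although this number may be large.

### 5.2 Steady subsurface flow

Let $D$ be a smooth, bounded, connected domain in two or three dimensions. Consider
$$-\nabla\cdot(e^{x}\nabla\varphi)=1\ \text{ in }D,\qquad\varphi=0\ \text{ on }\partial D .$$
Let $F(x)=(\varphi(s_1),\dots,\varphi(s_m))$, for distinct interior points $s_i$. Give the log-permeability $x$ a centred Gaussian prior with full support in $C^2(\bar D)$.

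**Corollary 1.** *The conclusion of Theorem 4 holds for every sequence of measurable discretizations that converges at the points $s_i$ for each fixed $x$.*

*Proof.* By Schauder theory and analyticity of operator inversion, $F$ is real analytic. We first show that its derivative at $x=0$ is onto.

Let $\varphi_0$ be the pressure at $x=0$. For $c\in\mathbb R^m$, let $g$ solve $-\Delta g=\sum_ic_i\delta_{s_i}$ with zero boundary values. Then
$$c^\top DF(0)\dot x=-\int_D\dot x\,\nabla\varphi_0\cdot\nabla g .$$
If this vanishes for all $\dot x$, then $\nabla\varphi_0\cdot\nabla g=0$ away from the points $s_i$. On the boundary both gradients are normal, and $\partial_n\varphi_0\ne0$ by Hopf's lemma. Thus $g$ has zero Cauchy data. Unique continuation gives $g=0$, so $c=0$.

The Cameron–Martin space is dense, so it contains an $m$-dimensional subspace on which $DF(0)$ is invertible. Let $a$ be the standard Gaussian coordinates of $x$ along an orthonormal basis of this subspace, and let $v$ be the independent remainder. The analytic function $f=\det\partial_aF$ is nonzero at $x=0$.

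Let $k$ range over a countable dense subset of the Cameron–Martin space. The sets $\{x:f(x)=0,\ f(x+k)\ne0\}$ cover the zeros of $f$. Each meets every line parallel to $k$ in a countable set, and so has prior measure zero. Thus $\partial_aF$ is invertible almost surely, and Theorem 4 applies. ∎

## 6 Discussion

The computations in [1] suggested that a state-dependent correction can make a very inaccurate reduced model useful for exact inference. Theorems 1–3 quantify how useful it can be. The ratio of model error to noise costs only a logarithm. The ratio of model error to signal, measured by $\kappa$, costs an exponential, and no use of past fine solves avoids this. A coarse grid should therefore be refined until $\kappa$ is of order one, rather than until its error falls below the noise.

The results have several limits.

- The cost bounds are averages over data generated by the model. Exactness of Algorithm 1 holds for all data.
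- Theorems 1–3 do not count reduced-model work, and Theorem 4 does not quantify the required grid.
- Uniformity as $\sigma\to0$ requires the parameters to influence every direction in data space. This excludes overdetermined problems.
- The lower bounds use rough errors that are discontinuous in $\omega$. Smoother classes may admit faster methods.
- A factor $\log\log(1/\sigma)$ and the constant in the exponent separate Theorems 1 and 3. We have not optimized the constants or the power of the logarithm in Theorem 2, and we report no numerical tests.
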